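Claude

*Autonomous unpublished manuscript*

UDC 519.35

MATHEMATICS

# A LEAST-SQUARES PROOF OF KRIVENKOV'S OPTIMALITY CONDITIONS IN CORRECTED FORM

**Abstract.** Krivenkov's theorem on the existence of a continuous adjoint function and bounded multipliers is false as stated. We give counterexamples and a short proof of a corrected theorem, for smooth data whose derivatives have a summable majorant. The correction has two parts: the constraints other than boundary conditions must satisfy an error bound in the control, and the functional receives a multiplier $\lambda\ge0$. Neither part can be omitted. For a free right endpoint and a free or fixed left one, $\lambda=1$.

The main result of Krivenkov's note ($^{1}$), its Theorem 2, asserts that every optimal process has an absolutely continuous adjoint function and bounded multipliers, with coefficient 1 at the functional, even under phase constraints. **This cannot be proved at full strength, because it is false**, already for a scalar linear problem (Section II). Phase constraints in general require measures as multipliers ($^{2}$). We prove the same relations under a quantitative form of Krivenkov's assumption $\mathrm B_4$ and with a coefficient $\lambda\ge0$ at the functional. The added assumption excludes pure phase constraints that can be violated near the optimal process.

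Corrected statements of this kind are known, and our aim is a simpler proof. The classical route uses Lyusternik's theorem, separation of cones, and the removal of singular parts from functionals on $L^\infty$ (see ($^{3,4}$)). Another reduces the problem to Clarke's necessary conditions for differential inclusions (see ($^{5,6}$)); error-bound assumptions close to ours occur in ($^{6}$). These works prove more in other directions. Nearest in method are the exponential-penalty proofs ($^{7,8}$), which start from necessary conditions for approximating control problems and treat the simplest boundary conditions, and the passage to the limit in approximate multipliers in ($^{9}$), which carries additional compactness assumptions.

The proof below uses Ekeland's principle and weak compactness in $L^2$. It needs no implicit function theorem, separation theorem, measurable selection or earlier maximum principle, and the state equation is never solved. Taking normalized residuals as multipliers is the idea of McShane's proof ($^{10}$). Penalizing the differential equation goes back to Balakrishnan ($^{11}$). Applying Ekeland's principle ($^{12}$) to a slightly unattainable value of the functional is a device of Clarke ($^{13}$), used in square-root form in ($^{14}$). What we add is the pointwise comparison leading to (10), which bounds the constraint multipliers by the adjoint function in one line.

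I. **Problem A.** In a complete metric space $(Z,d)$, find $\max\{G(z):P(z)=0\}$, where $G$ is continuous and $P:Z\to[0,\infty]$ is lower semicontinuous.

We use Ekeland's principle ($^{12}$) in the following form. If $F:Z\to[0,\infty]$ is lower semicontinuous, $\delta>0$ and $F(z^0)\le\delta^2$, then there is $z_\delta$ such that $d(z_\delta,z^0)\le\delta$, $F(z_\delta)\le F(z^0)$, and $F(z)\ge F(z_\delta)-\delta\,d(z,z_\delta)$ for all $z$.

Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, componentwise for vectors.

**Theorem 1.** *Let $z^0$ solve Problem A, let $\delta>0$, and put*
$$S(z)=\big([G(z^0)+\delta^2-G(z)]^+\big)^2+P(z).$$
*There is $z_\delta$ with $d(z_\delta,z^0)\le\delta$ such that $\sigma=\sqrt{S(z_\delta)}$ is positive and finite, and*
$$S(z)\ge S(z_\delta)-2\delta\sigma\,d(z,z_\delta)\qquad(z\in Z).\tag{$*$}$$

**Proof.** Optimality of $z^0$ gives $S>0$ everywhere, and $S(z^0)=\delta^4$. Apply Ekeland's principle to $\sqrt S$ and use $S\ge\sigma^2+2\sigma(\sqrt S-\sigma)$. ∎

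II. **Problem B.** Among processes $z=(x(\cdot),u(\cdot))$ on $[t_1,t_2]$, with $x$ absolutely continuous and $u$ bounded and measurable, find
$$\max\{G(\xi,\eta):\ \dot x=f,\ g=0,\ h\ge0\},\qquad \xi=x(t_1),\ \eta=x(t_2).$$
Here $f,g,h$ are vector functions of $t$ and $w=(x,u,\xi,\eta)$, and the constraints hold almost everywhere.

Rows of $g,h$ that depend only on $\xi,\eta$ are called **boundary rows**, and the others **running rows**. Let $V(w,t)$ be the Euclidean norm of the running part of $(g,h^-)$.

Fix a process $z^0$, with corresponding $w^0(t)$, a number $r>0$, and a compact convex neighborhood $W$ of zero in the control space. The **tube** $T(t)$ is given by
$$|x-x^0(t)|\le r,\quad|\xi-\xi^0|\le r,\quad|\eta-\eta^0|\le r,\quad u\in u^0(t)+W.$$

**Assumptions.** $\mathrm B_1$. The process $z^0$ is admissible, and optimal among the admissible processes in the tube.

$\mathrm B_2$. $G$ is continuously differentiable near the set of $(\xi,\eta)$ allowed by the tube.

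$\mathrm B_3$. $f,g,h$ are measurable in $t$ and continuously differentiable in $w$ near $T(t)$. On $T(t)$ the norms of $f_w,g_w,h_w$ are at most a summable function $m(t)\ge1$.

In ($^{1}$) summability is required along each nearby process; we use the customary, somewhat stronger form with a common majorant. Assumption $\mathrm B_4$ of ($^{1}$) asks only that the constraints have solutions near $z^0$. We replace it by an estimate of the distance to a solution.

$\mathrm B_4^*$. There is $K>0$ such that, for almost every $t$ and every $w=(x,u,\xi,\eta)\in T(t)$, some $u'\in u^0(t)+W$ satisfies
$$V(x,u',\xi,\eta,t)=0,\qquad m(t)\,|u'-u|\le K\,V(w,t).$$

Nothing is required here of the boundary rows.

For row vectors $\psi,\omega,\varepsilon$ put $H=\psi f+\omega g+\varepsilon h$. The optimality conditions, evaluated along $z^0$, are
$$\dot\psi+H_x=0,\tag{1}$$
$$H_u=0,\tag{2}$$
$$\lambda G_\xi+\psi(t_1)+\int_{t_1}^{t_2}H_\xi\,dt=0,\tag{3}$$
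$$\lambda G_\eta-\psi(t_2)+\int_{t_1}^{t_2}H_\eta\,dt=0,\tag{4}$$
$$\varepsilon h=0,\tag{5}$$
$$\varepsilon\ge0,\tag{6}$$
with (1), (2), (5), (6) understood almost everywhere. Theorem 2 of ($^{1}$) claims them with $\lambda=1$, absolutely continuous $\psi$ and bounded $\omega,\varepsilon$, under $\mathrm B_1$–$\mathrm B_4$ and boundedness of the control sets.

**Counterexamples.** On $[0,1]$ take the scalar equation $\dot x=u$ and the constraints $h=(1-u,\ 1+u,\ \ell)\ge0$, in three cases:

(a) $G=\eta$, $\ell=-x$;

(b) $G=\eta-\xi$, $\ell=-u^3$;

(c) $G=\eta$, $\ell=-\eta^3$.

In each case $x=u=0$ is optimal, the data are polynomial, and the control sets are bounded. For small $s>0$ the nearby process $x=-s(1+t)$, $u=-s$ satisfies all inequalities strictly. So the assumptions of ($^{1}$) hold. In (a) the data are linear, and in (b) the control set is $[-1,0]$ for every $x$.

By (5), the first two components of $\varepsilon$ vanish. Since $\ell_u=\ell_\eta=0$ along the optimal process, (2) gives $\psi\equiv0$, and then (4) gives $\lambda=\psi(1)=0$. This refutes Theorem 2 of ($^{1}$). Its abstract Theorem 1 fails similarly, for the scalar problem $\max\{z:-z^3\ge0\}$.

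Cases (a) and (b) have no boundary rows, so they show that $\mathrm B_4^*$ cannot be omitted from the next theorem. Case (c) satisfies $\mathrm B_4^*$, so $\lambda=0$ must be allowed.

**Theorem 2.** *Under $\mathrm B_1$–$\mathrm B_3$ and $\mathrm B_4^*$, there are a number $\lambda\ge0$, an absolutely continuous $\psi$ and bounded measurable $\omega,\varepsilon$ satisfying (1)–(6). The part $\gamma$ of $(\omega,\varepsilon)$ belonging to boundary rows is constant, the part $\mu$ belonging to running rows satisfies $|\mu(t)|\le4K|\psi(t)|$ almost everywhere, and $(\lambda,\psi,\gamma)\ne0$.*

**Proof.** Take $\int_{t_1}^t m$ as the new time and divide $f,g,h$ by $m$. This preserves (1)–(6) with the same multipliers. Then multiply the running rows by $2K$, which only rescales $\mu$. Keeping the notation, we now have on the tube
$$|f_w|\le1,\qquad g_w,\ h_w\ \text{bounded},\qquad |u'-u|\le V/2.\tag{7}$$
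Integrals without limits are over the whole time interval.

Let $Z$ consist of all processes in the tube, admissible or not, and put
$$d(z,\tilde z)=|x(t_1)-\tilde x(t_1)|+\int\big(|\dot x-\dot{\tilde x}|+|u-\tilde u|\big)\,dt,$$
$$P(z)=\int Q\,dt,\qquad Q=|\dot x-f|^2+|g|^2+|h^-|^2.$$
The space $Z$ is complete, and $P$ is lower semicontinuous by Fatou's lemma. For $0<\delta<r$ take $z_\delta$ and $\sigma$ from Theorem 1, and define along $z_\delta$, as rows,
$$\lambda_\delta=\frac{[G(z^0)+\delta^2-G(z_\delta)]^+}{\sigma},\quad\psi_\delta=\frac{\dot x_\delta-f}{\sigma},\quad\omega_\delta=-\frac g\sigma,\quad\varepsilon_\delta=\frac{h^-}\sigma .$$
By the definition of $\sigma$,
$$\lambda_\delta^2+\int\big(|\psi_\delta|^2+|\omega_\delta|^2+|\varepsilon_\delta|^2\big)\,dt=1.\tag{8}$$
Let $\mu_\delta$ be the running part of $(\omega_\delta,\varepsilon_\delta)$. Let $H^\delta_w$ denote $H_w$ formed with these multipliers and evaluated along $z_\delta$.

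*Variation of the control.* Freeze $x=x_\delta$ and regard $Q$ as a function of $t,u$. For almost every $t$,
$$Q(t,u)\ge Q(t,u_\delta(t))-2\delta\sigma|u-u_\delta(t)|\qquad\text{for all }u\in u^0(t)+W.\tag{9}$$
Indeed, fix $v\in W$. If (9) failed for $u=u^0(t)+v$ on a set of positive measure, replacing $u_\delta$ by $u^0+v$ on that set would contradict $(*)$. By continuity in $u$, a countable dense set of $v$ suffices.

At $u_\delta(t)$ we have $Q_u=-2\sigma H_u^\delta$. Hence (9) gives $|H_u^\delta|\le\delta$ wherever $u_\delta(t)-u^0(t)$ is interior to $W$.

Next insert in (9) the point $u'$ that $\mathrm B_4^*$ assigns to $w_\delta(t)$. The boundary rows cancel. With $a=|\dot x_\delta-f|$ and $V$ evaluated along $z_\delta$, (7) gives
$$a^2+V^2\le(a+V/2)^2+\delta\sigma V .$$
Thus $V\le\frac43(a+\delta\sigma)$, and therefore
$$|\mu_\delta(t)|\le2\big(|\psi_\delta(t)|+\delta\big).\tag{10}$$

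*Variation of the trajectory.* Let $y$ be a Lipschitz function. Since $\max|x_\delta-x^0|\le\delta<r$, the process $(x_\delta+sy,u_\delta)$ lies in $Z$ for small $|s|$. We may differentiate $S$ at $s=0$ under the integral, because the residuals are in $L^2$ and the derivatives in (7) are bounded. Put
$$p_\delta(t)=\lambda_\delta G_\eta+\int H^\delta_\eta\,dt+\int_t^{t_2}H_x^\delta\,d\tau,\qquad q_\delta=\lambda_\delta G_\xi+p_\delta(t_1)+\int H^\delta_\xi\,dt,$$
with $G_\xi,G_\eta$ taken at $z_\delta$. Substituting $y(t)=y(t_1)+\int_{t_1}^t\dot y$, we find
$$-\frac1{2\sigma}\frac{dS}{ds}\Big|_{s=0}=q_\delta\,y(t_1)+\int(p_\delta-\psi_\delta)\,\dot y\,dt .$$
By $(*)$, the modulus of this is at most $\delta\big(|y(t_1)|+\int|\dot y|\,dt\big)$. As $y(t_1)$ and the bounded function $\dot y$ are arbitrary,
$$|q_\delta|\le\delta,\qquad|\psi_\delta-p_\delta|\le\delta\quad\text{almost everywhere}.\tag{11}$$

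*Passage to the limit.* By (8) and $d(z_\delta,z^0)\le\delta$, there is a sequence $\delta\to0$ along which $w_\delta\to w^0$ almost everywhere, $\lambda_\delta\to\lambda\ge0$, and $(\psi_\delta,\omega_\delta,\varepsilon_\delta)\to(\psi,\omega,\varepsilon)$ weakly in $L^2$. The derivatives of $f,g,h$ converge boundedly almost everywhere, so $H_w^\delta\to H_w$ weakly in $L^2$.

Consequently $p_\delta$ converges pointwise. It converges uniformly, since $\dot p_\delta=-H_x^\delta$ is bounded in $L^2$. By (11), $\psi_\delta\to\psi$ in $L^\infty$, and
$$\psi(t)=\lambda G_\eta+\int H_\eta\,dt+\int_t^{t_2}H_x\,d\tau .$$
This gives absolute continuity, (1) and (4), while $q_\delta\to0$ gives (3).

For almost every $t$, the point $u_\delta(t)-u^0(t)$ is eventually interior to $W$, so $H^\delta_u(t)\to0$. Likewise, at almost every $t$ where a row of $h$ is positive along $z^0$, the corresponding component of $\varepsilon_\delta(t)$ is eventually zero. Weak and almost-everywhere limits agree, so (2) and (5) follow. The convex inequalities $\varepsilon_\delta\ge0$ and (10) pass to the weak limit, giving (6) and $|\mu|\le2|\psi|$.

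The multipliers of the boundary rows are constant vectors times the fixed bounded function $1/m$, so they converge uniformly. If their limit, $\lambda$ and $\psi$ were all zero, then by (10) all the multipliers would tend to zero uniformly. This contradicts (8).

Finally return to the original variables, where $|\mu|\le4K|\psi|$. The boundary multipliers enter (1)–(4) only through their integrals, so we replace them by their mean values. This preserves (5), (6) and nontriviality. ∎

**Corollary.** *Under the assumptions of Theorem 2, one may take $\lambda=1$, as claimed in ($^{1}$), if (1)–(6) with $\lambda=0$ force $\psi=0$ and $\gamma=0$. One may also take $\lambda=1$ if $f,g,h$ do not depend on $\eta$ and the boundary rows are absent or are exactly $\xi-\xi^0=0$.*

**Proof.** The first assertion follows on dividing by $\lambda$. For the second, suppose $\lambda=0$. Then (4) gives $\psi(t_2)=0$, while (1) and the bound on $\mu$ give $|\dot\psi|\le Cm|\psi|$. By Gronwall's inequality $\psi=0$, hence $\mu=0$. Now (3) gives $\gamma=0$, a contradiction. ∎

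III. Geometrically, (1), (2), (5), (6) place the vector $(\dot\psi+\psi f_x,\ \psi f_u)$ in the cone spanned by the outward normals to the active constraints in $(x,u)$-space, as in ($^{1}$). We check that $\mathrm B_4^*$ follows from the usual positive-linear independence of these normals in the control directions. The implication is of a standard kind (see ($^{15}$)) and is not used in the proof of Theorem 2. In this section $g,h$ denote the running rows only.

**Lemma.** *Let $z^0$ be admissible, let $\mathrm B_3$ hold with constant $m$, and let $g_u,h_u$ be continuous in $w$ at $w^0(t)$ uniformly in $t$. Suppose there is $c>0$ such that, at $w^0(t)$ for almost every $t$,*
$$|\omega g_u+\varepsilon h_u|+\varepsilon h\ge c\qquad\text{whenever }|(\omega,\varepsilon)|=1,\ \varepsilon\ge0.$$
*Then $\mathrm B_4^*$ holds in a smaller tube.*

**Proof.** Put $\theta=c/8$. Choose the radius $R\le1$ of a ball $W$, and then $r$, so small that every $L=\omega g+\varepsilon h$ with $|(\omega,\varepsilon)|=1$ satisfies $|L_u(w)-L_u(w^0)|\le\theta$ in the tube, and $|L(w)-L(w^0)|\le\theta R$ there when $u=u^0$.

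Fix $t$ and $w=(x,u,\xi,\eta)\in T(t)$, and vary only the control. Let $v$ minimize $V(v)+\frac c5|v-u|$ over $u^0+W$. Suppose $V(v)>0$, and take $(\omega,\varepsilon)=(-g,h^-)/V$ at $v$. Then $L(v)=-V(v)$ and $L_u(v)=-V_u(v)$. With $b=L_u(w^0)$,
$$0>L(v)\ge L(w^0)+b(v-u^0)-2\theta R .$$
Choose $v^*\in u^0+W$ with $b(v^*-u^0)=R|b|$. Since $L(w^0)\ge0$ and $R\le1$,
$$L_u(v)(v^*-v)\ge b(v^*-v)-2\theta R\ge R|b|+L(w^0)-4\theta R\ge cR/2 .$$
Moving from $v$ toward $v^*$ thus lowers $V$ at rate at least $cR/2$ and raises the second term at rate at most $2cR/5$. This contradicts minimality. Hence $V(v)=0$ and $\frac c5|v-u|\le V(u)$. ∎

Independence is not necessary for $\mathrm B_4^*$. Suppose $m$ is constant, the running rows are affine in $u$ with constant matrix, and $W$ is a cube. Hoffman's theorem ($^{16}$) bounds the distance to the solution set of a consistent system of linear inequalities by the residual, with a constant depending only on the matrix. So $\mathrm B_4^*$ then says exactly that the running constraints have a solution in $u^0(t)+W$ for almost every $t$ and all $x,\xi,\eta$ allowed by the tube.

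IV. **Sufficiency.** The sufficiency result, Theorem 4 of ($^{1}$), needs no correction. It follows from the familiar Lagrangian comparison (see ($^{17}$)).

**Theorem 3.** *Let $G,f,g,h$ be polynomials of degree at most two in $w$, satisfying $\mathrm B_3$ and having bounded measurable second derivatives. Let an admissible $z^0$ satisfy (1)–(6) with $\lambda=1$, absolutely continuous $\psi$ and bounded measurable $\omega,\varepsilon$. Suppose that for every admissible process the increment $\Delta=w-w^0$ satisfies*
$$\zeta=G''[\Delta,\Delta]+\int_{t_1}^{t_2}H_{ww}[\Delta,\Delta]\,dt\le0 .$$
*Then $z^0$ is optimal.*

**Proof.** Put $\Lambda(z)=G+\int(H-\psi\dot x)\,dt$. By (5) and (6), $\Lambda\ge G$ on admissible processes, with equality at $z^0$. After integration by parts, (1)–(4) say that the linear part of $\Lambda$ at $z^0$ vanishes. Therefore $G(z)-G(z^0)\le\Lambda(z)-\Lambda(z^0)=\zeta/2\le0$. ∎
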